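# Inference on Transformation Models with Arbitrary Continuous Errors: the Universality of Self-induced Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Jin, Shao and Ying (2013) proved that the self-induced smoothed maximum rank correlation estimator is asymptotically normal and has a consistent sandwich variance estimator, provided the projected rank kernel is twice differentiable. This paper removes the smoothness that this condition imposes on the error law. When one covariate has a conditional density of bounded variation, and under moment and identification conditions, the studentized estimator is asymptotically standard normal for every monotone transformation and every continuous error distribution. The errors need not have a density, and the rate of convergence may be unknown and faster than $n^{-1/2}$. The result is sharp in two respects. It can fail when the error law has an atom, and $n^{-1/2}$ is the only deterministic order of smoothing for which it holds. Right censored responses are also covered.

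## 1. Introduction

Let a response $Y$ and a covariate vector $X\in\mathbb R^{d+1}$ be related by
$$Y=H(X'\beta+\varepsilon),\tag{1}$$
where $H$ is an unknown nondecreasing function and $\varepsilon$ is independent of $X$, with unknown distribution function $F$. The linear, Box–Cox, binary choice, Tobit and proportional hazards models all have this form. The scale of $\beta$ is fixed by writing $\beta(\theta)=(\theta',1)'$, and $\theta_0\in\mathbb R^d$ is the true value.

Given independent copies $U_i=(Y_i,X_i)$, the maximum rank correlation (MRC) estimator $\hat\theta_n$ of Han (1987) maximizes
$$Q_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}I[Y_i>Y_j]\,I[X_i'\beta(\theta)>X_j'\beta(\theta)].\tag{2}$$
Sherman (1993) proved that it is asymptotically normal when the Hoeffding projection of the kernel has Lipschitz second derivatives at $\theta_0$. Khan and Tamer (2007) treated censored responses.

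Since $Q_n$ is a step function, standard errors are not readily available. Adapting an idea of Brown and Wang (2005), Zhang, Jin, Shao and Ying (2013) convolved $Q_n$ with a Gaussian law of scale $n^{-1/2}$. Under Sherman's conditions they showed that the new maximizer is asymptotically normal, that it is equivalent to $\hat\theta_n$, and that the ordinary sandwich formula estimates its variance.

Other smoothed criteria were studied by Song, Ma, Huang and Zhou (2007) and Lin and Peng (2013). Subbotin (2008) justified the bootstrap, and Fan, Han, Li and Zhou (2020) allowed $d$ to grow. To our knowledge, all existing limit theorems for these estimators require $Q=EQ_n$ to have a finite Hessian at $\theta_0$.

That requirement restricts $F$, which the model is meant to leave unspecified. For strictly increasing $H$ it forces $F$ to have a square integrable density (Section 4), which already excludes $\chi^2_1$ errors. When a criterion is not locally quadratic, one expects unknown rates and non-normal limits, as Knight (1998) found for $L_1$ regression. General remedies, such as the sample-splitting confidence sets of Takatsu and Kuchibhotla (2025), therefore dispense with Wald intervals.

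We show that self-induced smoothing needs no such remedy. The estimator and sandwich formula of Zhang et al. (2013) give asymptotically exact Wald inference for every nondecreasing $H$ and every continuous $F$. We also show that this property characterizes the scale $n^{-1/2}$. With any other deterministic order of smoothing, including none, asymptotic normality about $\theta_0$ fails for some error density.

Section 2 describes the method, states the results and proves them. Section 3 treats censoring, Section 4 computes rates in examples, and Section 5 discusses limitations. The lemmas are in the Appendix.

## 2. Main Results

This section has three parts: the procedure, its large-sample properties, and the proofs.

### 2.1. Methods

Write $X=(R',X^{(2)})'$ with $R\in\mathbb R^d$, and let $T=X'\beta(\theta_0)$. Put $X_{ij}=X_i-X_j$, define $R_{ij}$ and $T_{ij}$ likewise, and let $H_{ij}=\operatorname{sgn}(Y_i-Y_j)$. We denote by $N$ a standard normal variable, with distribution function $\Phi$ and density $\phi$.

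Let $\Sigma$ be a nonrandom positive definite matrix. It may depend on $n$, provided its eigenvalues stay bounded away from $0$ and $\infty$. Let $Z\sim N(0,\Sigma)$ have density $\phi_\Sigma$ and be independent of the data, and set $\sigma_{ij}^2=R_{ij}'\Sigma R_{ij}$. The smoothed estimator $\tilde\theta_n$ maximizes
$$\tilde Q_n(\theta)=E_ZQ_n(\theta+Z/\sqrt n)=\frac1{n(n-1)}\sum_{i\ne j}I[Y_i>Y_j]\,\Phi\Big(\frac{\sqrt nX_{ij}'\beta(\theta)}{\sigma_{ij}}\Big)\tag{3}$$
over the parameter space $\Theta$. Maximizers are chosen measurably. Pairs with $R_{ij}=0$ contribute constants and are omitted from derivatives.

The sandwich estimator is $\hat D_n(\theta,\Sigma)=\hat A_n^{-1}\hat V_n\hat A_n^{-1}$, where
$$\hat A_n=\nabla^2\tilde Q_n(\theta),\qquad \hat V_n=\frac1n\sum_i\hat\psi_i\hat\psi_i',\qquad \hat\psi_i=\frac1{\sqrt n}\sum_jH_{ij}\,\phi\Big(\frac{\sqrt nX_{ij}'\beta(\theta)}{\sigma_{ij}}\Big)\frac{R_{ij}}{\sigma_{ij}}.\tag{4}$$
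These are the formulas of Zhang et al. (2013). Unless stated otherwise, we evaluate them at $\theta=\tilde\theta_n$.

### 2.2. Large-sample properties

**Assumption 1.** The point $\theta_0$ is interior to $\Theta$, and $F$ is continuous.

**Assumption 2.** Given $R=r$, the covariate $X^{(2)}$ has a density of finite total variation $b(r)$ on $\mathbb R$, and $E[(1+|R|^2)\{1+b(R)\}]<\infty$.

**Assumption 3.** $\liminf_{\theta\to\theta_0}\{Q(\theta_0)-Q(\theta)\}/|\theta-\theta_0|^2>0$. The value $+\infty$ is allowed.

*Remark 1.* Assumption 2 permits discrete components in $R$ and jumps in the density. It holds whenever $X$ has a log-concave density, since such a density is unimodal in $X^{(2)}$ and decays exponentially. By comparison, the sufficient condition given by Zhang et al. (2013) asks for three bounded derivatives of the density of $X^{(2)}$ given $(R,Y)$. Assumption 3 is an identification condition. Appendix B derives it, for every continuous $F$, from support and rank conditions.

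Let $g(t|r)$ be the right-continuous density of $T$ given $R=r$, and let $g(t)=Eg(t|R)$. Define
$$s(y,t)=E\operatorname{sgn}\{y-H(t+\varepsilon)\},\qquad S(t_1,t_2)=E\operatorname{sgn}\{H(t_1+\varepsilon_1)-H(t_2+\varepsilon_2)\}.$$
For a point $(y,x)$ with corresponding values $r$ and $t$, put
$$\psi(y,x)=s(y,t)\,E\{(r-R)g(t|R)\},\qquad W_n=n^{-1/2}\sum_i\psi(U_i),\qquad V=E\psi\psi'.$$
Since $S(t,t)=0$ and $|\psi|\le C(1+|r|)$, we have $E\psi=0$ and $W_n\overset{L}{\to}N(0,V)$.

For an integrable function $w\ge0$, let
$$\rho_w(u)=\int S(t+u/2,\,t-u/2)\,w(t)\,dt.\tag{5}$$
This function is odd and nondecreasing. Lemma 1 shows that $\lambda_w=\lim_{u\downarrow0}\rho_w(u)/u$ exists in $[0,\infty]$ whenever $w$ has bounded variation. We write $\rho$ and $\lambda$ when $w$ is the random weight $w_{12}(t)=g(t|R_1)g(t|R_2)$. With the convention $0\cdot\infty=0$, define
$$\Lambda(z)=\tfrac12E\int_0^{R_{12}'z}\rho(u)\,du,\qquad \Gamma(v)=\tfrac12E\{\lambda(R_{12}'v)^2\},$$
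and
$$B_n=\tfrac12E(\lambda_nR_{12}R_{12}'),\qquad \lambda_n=\frac{\sqrt n}{\sigma_{12}}E_N\{N\rho(\sigma_{12}N/\sqrt n)\}.\tag{6}$$

The set $\mathcal L=\{v:\Gamma(v)<\infty\}$ is a linear subspace. By Lemma 2, $\Gamma$ is a positive definite quadratic form on it. Let $G$ be the matrix such that $Ga$ is the unique maximizer of $v'a-\Gamma(v)/2$. We call the model *regular* if $\mathcal L=\mathbb R^d$. In that case $G$ is the inverse of the matrix of $\Gamma$.

The first result replaces the quadratic term in Sherman's expansion by the even convex function $\Lambda$.

**Proposition 1.** *Under Assumptions 1 and 2, for all $v\in\mathbb R^d$,*
$$n\{Q_n(\theta_0+v/\sqrt n)-Q_n(\theta_0)\}=v'W_n-n\Lambda(v/\sqrt n)+r_n(v),\tag{7}$$
*where*
$$|r_n(v)|\le\zeta_n(1+|v|^2)+|v|^2\,\bar\omega(|v|/\sqrt n).\tag{8}$$
*Here $\zeta_n=o_p(1)$, and $\bar\omega$ is a nonrandom, bounded, nondecreasing function with $\bar\omega(0+)=0$.*

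**Theorem 1.** *Under Assumptions 1–3, $V$ is positive definite, $B_n$ is positive definite for large $n$, and $B_n^{-1}\to G$. Moreover:*

*(i) $\tilde\theta_n\to\theta_0$ almost surely, and*
$$\sqrt n\,B_n(\tilde\theta_n-\theta_0)=W_n+o_p(1)\overset{L}{\to}N(0,V).$$

*(ii) $\tilde\theta_n=\hat\theta_n+o_p(n^{-1/2})$, and $\sqrt n(\tilde\theta_n-\theta_0)\overset{L}{\to}N(0,D_0)$ with $D_0=GVG$.*

Part (ii) is the conclusion of Theorem 1 of Zhang et al. (2013), now obtained without a differentiability assumption. If the model is not regular, $D_0$ is singular and may be zero. Part (i) still gives a nondegenerate normal limit. The next theorem shows that the unknown normalization $B_n$ causes no difficulty for inference.

**Theorem 2.** *Under Assumptions 1–3, $\|\hat A_n+B_n\|\overset{p}{\to}0$, even if $\|B_n\|\to\infty$, and $\hat V_n\overset{p}{\to}V$. Hence $B_n\hat D_nB_n\overset{p}{\to}V$ and $\hat D_n\overset{p}{\to}D_0$. Furthermore, for every $a\neq0$,*
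$$\sqrt n\,\hat D_n^{-1/2}(\tilde\theta_n-\theta_0)\overset{L}{\to}N(0,I_d),\qquad \frac{\sqrt n\,a'(\tilde\theta_n-\theta_0)}{(a'\hat D_na)^{1/2}}\overset{L}{\to}N(0,1).$$

The iteration proposed by Zhang et al. (2013) converges whenever its target $D_0$ is nonsingular.

**Corollary 1.** *Suppose also that the model is regular. Let $\hat\Sigma^{(0)}=I_d$ and $\hat\Sigma^{(k)}=\hat D_n(\hat\theta_n,\hat\Sigma^{(k-1)})$. With probability tending to one, $\hat\Sigma^{(k)}$ converges as $k\to\infty$, and its limit converges in probability to $D_0$.*

The last theorem shows that the order of smoothing and the continuity of $F$ are both essential. It uses the design
$$d=1,\quad H(u)=u,\quad \theta_0=1,\quad \Theta=[0,2],\quad R\sim\text{Bernoulli}(\tfrac12),\quad X^{(2)}\sim N(0,1),\tag{9}$$
with $R$ and $X^{(2)}$ independent. For a nonrandom sequence $h_n\in[0,1]$, let $\bar\theta_n$ maximize $E_NQ_n(\theta+h_nN)$. Call $(h_n)$ *valid for $F$* if $c_n(\bar\theta_n-\theta_0)\overset{L}{\to}N(0,1)$ for some constants $c_n>0$, which may depend on $F$.

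**Theorem 3.** *In design (9):*

*(i) If $0<\liminf\sqrt nh_n\le\limsup\sqrt nh_n<\infty$, then $(h_n)$ is valid for every continuous $F$. Otherwise there is an absolutely continuous $F$ for which it is not valid.*

*(ii) The sequence $h_n=n^{-1/2}$ is not valid for any $F$ that has an atom.*

*Remark 2.* The choice $h_n=0$ gives the MRC estimator. Thus Theorem 1(i) has no analogue for $\hat\theta_n$, and it cannot be deduced from the equivalence in Theorem 1(ii).

### 2.3. Proofs

We use Hoeffding's decomposition as in Sherman (1993), and we move derivatives onto the Gaussian kernel as in Zhang et al. (2013). The main new steps are Lemmas 1 and 4. They show that in each direction either $\Lambda$ is asymptotically quadratic, or the estimator moves so little that the smoothed $\Lambda$ is effectively quadratic over its range.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $\mathbb G_nf=n^{-1/2}\sum_i\{f(U_i)-Ef\}$.

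**Proof of Proposition 1.** The symmetric kernel of $Q_n(\theta)$ is $\frac12I[H_{12}X_{12}'\beta(\theta)>0]$. For any $F$, Hoeffding's decomposition gives
$$Q_n(\theta_0+z)-Q_n(\theta_0)=Q(\theta_0+z)-Q(\theta_0)+n^{-1/2}\mathbb G_n\tau_z+\mathbb U_n(z),\tag{10}$$
where $\mathbb U_n(z)$ is a degenerate U-statistic and
$$\tau_z(y,x)=E\int_t^{t+(r-R)'z}s(y,t')\,g(t'|R)\,dt'.\tag{11}$$
Apply Lemma 2(i) to the nonrandom term in (10), and Lemma 3 to the other two terms. ∎

**Proof of Theorem 1.** The statements about $V$ and $B_n$ are in Lemmas 2 and 4.

By Fact 1 of Appendix A, $\sup_{\mathbb R^d}|Q_n-Q|\to0$ almost surely. By Lemma 2, $Q$ is Lipschitz and has a well-separated maximum at $\theta_0$. Hence $\sup_{\mathbb R^d}|\tilde Q_n-Q|\to0$ almost surely, and both estimators are strongly consistent.

Smoothing (7) gives
$$n\{\tilde Q_n(\theta_0+v/\sqrt n)-\tilde Q_n(\theta_0)\}=v'W_n-L_n(v)+\tilde r_n(v)-\tilde r_n(0),\tag{12}$$
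where
$$L_n(v)=nE\Big\{\Lambda\Big(\frac{v+Z}{\sqrt n}\Big)-\Lambda\Big(\frac Z{\sqrt n}\Big)\Big\},\qquad \tilde r_n(v)=\int r_n(x)\phi_\Sigma(x-v)\,dx.\tag{13}$$
For bounded $v$, each derivative of $\phi_\Sigma(x-v)$ is bounded by $Ce^{-|x|}$. So (8) and dominated convergence give, for every $M$,
$$\sup_{|v|\le M}\|\nabla^j\tilde r_n(v)\|\le C\int|r_n(x)|e^{-|x|}dx=o_p(1),\qquad j=0,1,2.\tag{14}$$

Let $v_n=\sqrt n(\tilde\theta_n-\theta_0)$. By (8),
$$|\tilde r_n(v)|\le C\zeta_n(1+|v|^2)+E_Z\big[|v+Z|^2\bar\omega\{(|v|+|Z|)/\sqrt n\}\big].$$
Consistency therefore implies $\tilde r_n(v_n)=o_p(1+|v_n|^2)$. The left side of (12) is nonnegative at $v_n$. By Lemma 4(i), with probability tending to one,
$$0\le|v_n||W_n|-c|v_n|^2+o_p(1+|v_n|^2).$$
Thus $v_n=O_p(1)$. The first-order condition and (14) now give
$$\nabla L_n(v_n)=W_n+o_p(1).\tag{15}$$

Put $\Xi_n(a)=\nabla L_n(B_n^{-1}a)$. Then $\Xi_n(0)=0$, and by Lemma 4 the Jacobian of $\Xi_n$ tends to $I_d$ uniformly on bounded sets. Fix $M$. For large $n$ and every $|y|\le M$, the map $a\mapsto a-\Xi_n(a)+y$ is a contraction of the ball $\{|a|\le2M\}$ into itself. Its fixed point satisfies $\Xi_n(a)=y$ and $a=y+o(1)$, uniformly in $y$.

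Since $L_n$ is strictly convex, $\Xi_n$ is injective, so this is the only solution of $\Xi_n(a)=y$. Taking $y=\nabla L_n(v_n)$ and using (15), we obtain $B_nv_n=W_n+o_p(1)$. This proves (i), and also shows that $v_n=GW_n+o_p(1)$.

For (ii) we use an epi-convergence argument of the kind found in Geyer (1994). Let $\hat v_n=\sqrt n(\hat\theta_n-\theta_0)$. Assumption 3 and Lemma 2(i) give $\Lambda(z)\ge c|z|^2$ near zero. Hence (7) and (8) imply $\hat v_n=O_p(1)$ and
$$\hat v_n'W_n-n\Lambda(\hat v_n/\sqrt n)\ge(GW_n)'W_n-n\Lambda(GW_n/\sqrt n)-o_p(1).$$
Take any subsequence along which $(\hat v_n,W_n)$ converges in law, say to $(v,W)$. By Skorokhod's representation and Lemma 2(ii),
$$v'W-\Gamma(v)/2\ge(GW)'W-\Gamma(GW)/2\quad\text{almost surely}.$$
So $v=GW$. It follows that $\hat v_n=GW_n+o_p(1)=v_n+o_p(1)$. ∎

**Proof of Theorem 2.** Differentiating (12) twice and using (14), we get $\hat A_n=-\nabla^2L_n(v_n)+o_p(1)$. Since $B_nv_n=O_p(1)$, Lemma 4(ii) gives $\hat A_n+B_n=o_p(1)$.

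To treat $\hat V_n$, define
$$d_{ni}(x)=\frac1{\sqrt n}\sum_j\Big\{I[H_{ij}(T_{ij}+R_{ij}'x/\sqrt n)>0]-I[H_{ij}T_{ij}>0]\Big\}-x'\psi(U_i).$$
Given $U_i$, its mean is $(1-n^{-1})\sqrt n\,\tau_{x/\sqrt n}(U_i)-x'\psi(U_i)$. Its conditional variance is at most $P(|T_{ij}|\le|R_{ij}||x|/\sqrt n\mid U_i)$, where $j\ne i$. By Lemma 3(i), $Ed_{ni}(x)^2$ tends to zero and is bounded by $C(1+|x|^2)$.

At $\theta=\theta_0+v/\sqrt n$ we have
$$\hat\psi_i-\psi(U_i)=\nabla_v\int d_{ni}(x)\phi_\Sigma(x-v)\,dx.\tag{16}$$
The Cauchy–Schwarz inequality and dominated convergence therefore give
$$E\sup_{|v|\le M}\frac1n\sum_i|\hat\psi_i-\psi(U_i)|^2\le C\int Ed_{n1}(x)^2e^{-|x|}dx\to0.$$
The law of large numbers now yields $\hat V_n\overset{p}{\to}V$. Because $B_n^{-1}$ is bounded, $\hat A_nB_n^{-1}\overset{p}{\to}-I_d$. Hence $B_n\hat D_nB_n\overset{p}{\to}V$ and $\hat D_n\overset{p}{\to}GVG$.

Let $D_n=B_n^{-1}VB_n^{-1}$. We have shown that
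$$(1-\delta_n)D_n\le\hat D_n\le(1+\delta_n)D_n,\qquad\delta_n=o_p(1).\tag{17}$$
The matrices $D_n^{-1/2}B_n^{-1}V^{1/2}$ are nonrandom and orthogonal. Passing to convergent subsequences in Theorem 1(i), we find that $\sqrt nD_n^{-1/2}(\tilde\theta_n-\theta_0)\overset{L}{\to}N(0,I_d)$. In the same way, its projection on the nonrandom unit vector $D_n^{1/2}a/|D_n^{1/2}a|$ tends to $N(0,1)$. With (17), this proves the scalar statement.

For the vector statement, put $P_n=D_n^{-1/2}\hat D_n^{1/2}$. By (17), $\operatorname{tr}P_nP_n'\le d(1+\delta_n)$. By operator monotonicity of the square root, $\operatorname{tr}P_n\ge d\sqrt{1-\delta_n}$. So $\operatorname{tr}\{(P_n-I_d)(P_n-I_d)'\}=o_p(1)$; compare Mathias (1997). The vector statement follows. ∎

**Proof of Corollary 1.** In a regular model, $E(\lambda|R_{12}|^2)<\infty$. By Lemma 1 and dominated convergence, $|\Lambda(z)-\Gamma(z)/2|/|z|^2$ is bounded and tends to zero as $z\to0$. So (7) and (8) hold with $\Gamma(v)/2$ in place of $n\Lambda(v/\sqrt n)$.

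The bound $Ce^{-|x|}$ used in (14) and (16) is uniform over compact sets of positive definite $\Sigma$. It also applies after differentiation in $\Sigma$. Since $\hat v_n=O_p(1)$, the map $\Sigma\mapsto\hat D_n(\hat\theta_n,\Sigma)$ converges in probability to the constant $D_0$, in the $C^1$ norm on such sets.

Fix a small closed ball about $D_0$. With probability tending to one, the map sends $I_d$ into this ball and is a contraction of the ball into itself. The conclusion follows. ∎

**Proof of Theorem 3.** The first assertion in (i) is Theorem 1 with $\Sigma=nh_n^2$. Assumption 3 holds by Appendix B.

For the other assertions, let
$$\kappa(u)=P(|\varepsilon_1-\varepsilon_2|\le u),\qquad p(u)=(8\sqrt\pi)^{-1}e^{-(u+1)^2/4}.$$
Formula (A.5) holds for every $F$. In design (9) it gives
$$Q(\theta_0+z)-Q(\theta_0)=\int_0^z\dot Q(u)\,du,\qquad \dot Q(u)=-\operatorname{sgn}(u)\kappa(|u|)p(u).\tag{18}$$
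The function
$$\chi(u)=\dot Q(u)+\dot Q(-u)=\kappa(|u|)\{p(-|u|)-p(|u|)\}$$
is nonnegative, and it is at least $c|u|\kappa(|u|)$ for $|u|\le3$.

Write $h=h_n$. When $h>0$, (10) shows that the derivative of $E_NQ_n(\theta_0+z+hN)$ is $\Psi_n(z)=E\dot Q(z+hN)+\xi_n(z)$, where
$$\xi_n(z)=n^{-1/2}E_N\mathbb G_n\dot\tau_{z+hN}+h^{-1}E_N\{N\,\mathbb U_n(z+hN)\}.$$
By (11), $\dot\tau_z$ equals $\frac12s(y,t+z)\phi(t+z)$ if $r=1$, and $-\frac12s(y,t-z)\phi(t-z-1)$ if $r=0$. These are products of translates of functions of bounded variation. They form a bounded Euclidean class (Nolan and Pollard, 1987, Lemma 22), so $\sup_z|\mathbb G_n\dot\tau_z|=O_p(1)$. Also, $\sup_z|\mathbb U_n(z)|=O_p(n^{-1})$ by (A.6). Each further derivative of a Gaussian average costs a factor $C/h$. Thus, for $h\ge n^{-1/2}$,
$$\sup_z|\xi_n(z)|=O_p(n^{-1/2}),\qquad\sup_z|\xi_n'(z)|=O_p(1).\tag{19}$$

*Too much smoothing.* Suppose $\limsup\sqrt nh_n=\infty$. Choose $n_k$ with $\sqrt{n_k}h_{n_k}\ge8^k$, and let $F=\sum_{k\ge1}2^{-k}\,\mathrm{Unif}[0,h_{n_k}]$. Then $\kappa(h_{n_k})\ge4^{-k}$, so $\sqrt nh\kappa(h)\to\infty$ along $(n_k)$.

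Restricting to $1\le N\le2$ and using (19), we have, uniformly in $0\le z\le1$,
$$\Psi_n(z)+\Psi_n(-z)=E\chi(z+hN)+O_p(n^{-1/2})\ge ch\kappa(h)-O_p(n^{-1/2}).$$
So, with probability tending to one along $(n_k)$, $\Psi_n(0)>0$ and the criterion is larger at $\theta_0+z$ than at $\theta_0-z$ for all $z\in(0,1]$. Hence $P(\bar\theta_{n_k}>\theta_0)\to1$. Validity would require the limit $1/2$.

*Too little smoothing.* Suppose $\sqrt nh_n\to0$ along a subsequence, and restrict $n$ to that subsequence. Let $F_0$ have a bounded density $f_0$, and put $I_0=\int f_0^2$. Consider samples of size $n$ with error law
$$F_n=(1-n^{-1/4})F_0+n^{-1/4}\,\mathrm{Unif}[0,1/n].\tag{20}$$
These distribution functions are equicontinuous, so Lemma 3 applies. The law of $W_n$ is the same for all continuous error laws, because $s(Y,T)=2F(\varepsilon)-1$ is uniform and independent of $X$.

Let $\kappa_n$ correspond to $F_n$. For $x>0$, the quantity $\sqrt n\kappa_n(x/\sqrt n)$ tends to $2I_0x+1$ and is at most $Cx+1$. Also, $\kappa_n(u)\ge cu$ on $[0,2]$ for large $n$. By (18),
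$$q_n(v):=n\{Q(\theta_0)-Q(\theta_0+v/\sqrt n)\}\to p(0)(I_0v^2+|v|)$$
locally uniformly. Moreover, $0\le q_n(v)\le C(1+v^2)$ everywhere, and $q_n(v)\ge cv^2$ for $|v|\le2\sqrt n$.

By (10) and Lemma 3, $\sqrt n(\bar\theta_n-\theta_0)$ maximizes, over $|v|\le\sqrt n$, a function of the form
$$vW_n-Eq_n(v+\sqrt nh_nN)+o_p(1)(1+v^2),$$
where the $o_p(1)$ term is uniform in $v$. The expectation is at least $cv^2$, as one sees by restricting to $|N|\le1$ and $vN\ge0$. The maximizer is therefore tight, and the argmax theorem gives
$$\sqrt n(\bar\theta_n-\theta_0)\overset{L}{\to}\frac{\operatorname{sgn}(W)\{|W|-p(0)\}_+}{2p(0)I_0},\qquad W\sim N(0,V).$$
This is a soft-thresholded normal law, as in Knight and Fu (2000). Its atom at zero has mass $\alpha=P\{|W|\le p(0)\}\in(0,1)$, which does not depend on $F_0$.

Let $K_n(F)$ be the Kolmogorov distance from the law of $\sqrt n(\bar\theta_n-\theta_0)$ under $F$ to the family of centered normal laws. Just to the right of zero, the limiting distribution function equals $(1+\alpha)/2$. A subsequential limit of centered normal distribution functions has right limit $1/2$ or $1$ at zero. Hence
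$$\liminf K_n(F_n)\ge2\delta,\qquad\delta=\min(\alpha,1-\alpha)/4.$$

We pass to a single law by the usual gliding hump construction. Start with $F^{(0)}=\mathrm{Unif}[0,1]$ and $n_0=1$. Obtain $F^{(k)}$ from (20) with $F_0=F^{(k-1)}$ and $n=n_k$. Choose $n_k$ so large that $K_{n_k}(F^{(k)})\ge\delta$ and $n_k^{-1/4}\le2^{-k}/n_{k-1}$. Each $F^{(k)}$ has a bounded density, so the construction can continue.

The laws $F^{(k)}$ converge in total variation to an absolutely continuous $F$, and $n_k\|F-F^{(k)}\|_{TV}\le2^{-k}$. Thus $K_{n_k}(F)\ge\delta-2^{-k}$. By Pólya's theorem, validity would require $K_n(F)\to0$. This completes (i).

*Atoms.* Let $\kappa(0)>0$ and $h=n^{-1/2}$. By (18) and Fact 1, $\bar\theta_n$ is consistent. Since $\dot Q(hy)\to-p(0)\kappa(0)\operatorname{sgn}(y)$ boundedly,
$$\frac d{dx}E\dot Q\{h(x+N)\}\to-2p(0)\kappa(0)\phi(x)\quad\text{uniformly for }|x|\le1.$$
For $|z|\ge h$, the Lipschitz property of $p$ gives
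$$\operatorname{sgn}(z)E\dot Q(z+hN)\le-p(0)\kappa(0)\{2\Phi(1)-1\}+C|z|.$$
Combine these facts with (19). With probability tending to one, $\Psi_n$ is strictly decreasing on $[-h,h]$, and it has the sign of $-z$ on the rest of a fixed neighborhood of zero. Hence $P(\bar\theta_n>\theta_0)=P\{\Psi_n(0)>0\}+o(1)$.

By (A.6),
$$\sqrt n\Psi_n(0)=\tfrac12\sqrt nE\chi(hN)+\mathbb G_n(E_N\dot\tau_{hN})+o_p(1).$$
The first term tends to $\kappa(0)|p'(0)|E|N|>0$. The second is a normalized sum of centered, uniformly bounded, independent variables. Its subsequential limits are centered normal laws, possibly degenerate, with bounded variances. So $\liminf P(\bar\theta_n>\theta_0)>1/2$, which proves (ii). ∎

## 3. Extensions

Suppose $H$ is strictly increasing and we observe only $X_i$, $\tilde Y_i=Y_i\wedge C_i$ and $\Delta_i=I[Y_i\le C_i]$. The partial rank criterion of Khan and Tamer (2007) replaces $I[Y_i>Y_j]$ in (2) by $\Delta_jI[\tilde Y_i>\tilde Y_j]$. Following Zhang et al. (2013), make the same change in (3), and in (4) use
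$$H_{ij}=\Delta_jI[\tilde Y_i>\tilde Y_j]-\Delta_iI[\tilde Y_j>\tilde Y_i].$$
Let $g(t|r,c)$ be the density of $T$ given $(R,C)=(r,c)$, and define
$$s_c(y,t)=E\operatorname{sgn}\{y\wedge c-H(t+\varepsilon)\wedge c\},\qquad \psi^*(y,x,c)=E\{(r-R)\,s_{c\wedge C}(y,t)\,g(t|R,C)\}.$$

**Assumption 4.** The error $\varepsilon$ is independent of $(X,C)$. Assumption 2 holds with conditioning on $(R,C)$, and Assumption 3 holds for the partial rank criterion. The matrix $E\psi^*\psi^{*\prime}$ is nonsingular.

**Theorem 4.** *Under Assumptions 1 and 4, Theorems 1 and 2 and Corollary 1 hold for the partial rank estimators. Here $\psi$ is replaced by $\psi^*$, and $\rho$ is computed from the transformation $H\wedge C_1\wedge C_2$ and the weight $g(\cdot|R_1,C_1)g(\cdot|R_2,C_2)$.*

**Proof.** Since $P(Y=C)=0$, almost surely
$$H_{12}=\operatorname{sgn}(Y_1\wedge c-Y_2\wedge c),\qquad c=C_1\wedge C_2.$$
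Given the censoring times, a censored comparison is therefore an uncensored comparison under the nondecreasing transformation $H\wedge c$.

Lemma 1 applies to this transformation, and its constants are absolute. So Lemmas 2(i)–(iii) and 4 hold after conditioning on $(R_1,C_1,R_2,C_2)$. In (11), the integrand becomes $s_{c\wedge C}(y,t')g(t'|R,C)$, which obeys the bounds used in Lemma 3. The kernel is still $\frac12I[H_{12}X_{12}'\beta(\theta)>0]$, and Lemma 2(iv) is replaced by the last part of Assumption 4. The proofs of Theorems 1 and 2 and Corollary 1 use nothing else. ∎

## 4. Examples

### 4.1. Strictly increasing transformations

Here $S(t+u,t)=\kappa(u)$ for $u>0$, so $\rho(u)=\kappa(u)\int w_{12}$. Let $I(F)=\int f^2$ if $F$ has a density $f$, and let $I(F)=\infty$ otherwise. This is the constant familiar from Hodges and Lehmann (1963). Step 2 of the proof of Lemma 1 gives $\kappa(u)/u\to2I(F)$. Therefore
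$$\Gamma(v)=2I(F)\,v'E\{g(T)\operatorname{Cov}(R|T)\}v.\tag{21}$$
Under Assumptions 1–3, the model is regular exactly when $I(F)<\infty$. Otherwise $Q$ has no finite Hessian at $\theta_0$, and Sherman's conditions fail.

To find the rate, partition the line into intervals of length $u$, with probabilities $p_j$. For integers $k\ge1$,
$$\kappa(ku)\le\sum_{|i-j|\le k}p_ip_j\le(2k+1)\sum_jp_j^2\le(2k+1)\kappa(u).$$
Thus $c\min(1,x)\le\kappa(xu)/\kappa(u)\le C\max(1,x)$. By (6), all eigenvalues of $B_n$ are of order $\sqrt n\kappa(n^{-1/2})$. So $|\tilde\theta_n-\theta_0|$ has exact order $\{n\kappa(n^{-1/2})\}^{-1}$ in probability. Table 1 lists some cases. The same sandwich intervals are asymptotically exact in all of them.

**Table 1.** Rates of the smoothed estimator

| Error law | Order of $\kappa(u)$ | Order of $\tilde\theta_n-\theta_0$ |
|---|---|---|
| Square integrable density | $u$ | $n^{-1/2}$ |
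| $\chi_1^2$ | $u\log(1/u)$ | $n^{-1/2}/\log n$ |
| Gamma with shape $a<1/2$ | $u^{2a}$ | $n^{a-1}$ |
| Cantor | $u^{\log2/\log3}$ | $n^{-1+\log2/(2\log3)}$ |

### 4.2. Binary choice

If $H(u)=I[u\ge0]$, then $S(t+u/2,t-u/2)=P(|t+\varepsilon|\le u/2)$ for $u>0$. Hence $\lambda_w=Ew(-\varepsilon)$ and $\lambda\le b(R_1)b(R_2)$. Under Assumptions 1–3 the model is therefore always regular. Both estimators have a nondegenerate root-$n$ normal limit, even when $F$ is singular.

## 5. Discussion

The scale $n^{-1/2}$ was originally chosen to match the standard error of the estimator. Our results show that it remains correct when the standard error is much smaller. They also show that it is the only deterministic scale that works for all continuous error laws.

The limit theorems are pointwise in $(H,F)$, and we do not claim that the rates in Table 1 are optimal. Sherman's condition restricts the design and the errors jointly, so it does not formally imply Assumptions 1 and 2. Whenever those two assumptions hold, our results contain the three theorems of Zhang et al. (2013). Theorem 3 does not cover data-dependent scales, which might also accommodate atoms.

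## Appendix A. Lemmas and Proofs

We use two standard results.

**Fact 1** (Nolan and Pollard, 1987, Theorems 6 and 7; de la Peña and Giné, 1999, Chapter 5). Consider a suitably measurable VC-subgraph class of symmetric kernels of order two, with bounded envelope $\bar k$. The U-statistics converge to their means uniformly and almost surely. Their degenerate components $\mathbb U_n$ satisfy $E\sup n|\mathbb U_n|\le C(E\bar k^2)^{1/2}$, where $C$ depends only on the VC index.

**Fact 2** (van der Vaart, 1998, Example 19.7, Theorem 19.28 and Corollary 19.35). Suppose $f_{n,0}=0$ and $|f_{n,v}-f_{n,\tilde v}|\le M|v-\tilde v|$ for $v,\tilde v\in\mathbb R^d$, where $EM^2<\infty$. Then $E\sup_{|v|\le a}|\mathbb G_nf_{n,v}|\le Ca$. If also $Ef_{n,v}^2\to0$ for each $v$, this supremum is $o_p(1)$ for each $a$.

Let $\omega(u)=\sup_x\{F(x+u)-F(x)\}$. It tends to zero with $u$ when $F$ is continuous. An integrable function $w$ with total variation $b_w$ satisfies
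$$\|w\|_\infty\le b_w/2,\qquad\|w(\cdot+u)-w\|_1\le b_w|u|.\tag{A.1}$$
In particular, $w_{12}$ has total variation at most $b_{12}=b(R_1)b(R_2)$. Assumption 2 gives $E\{b_{12}(1+|R_{12}|^2)\}<\infty$.

**Lemma 1.** *Let $H$ be nondecreasing and $F$ continuous. Let $w\ge0$ be integrable with $b_w<\infty$. Then $0\le S(t+u,t)\le2\omega(u)$ for $u>0$, and the following hold.*

*(i) The limit $\lambda_w=\lim_{u\downarrow0}\rho_w(u)/u$ exists in $[0,\infty]$.*

*(ii) $\rho_w(u)\le6(\lambda_w+b_w)u$ for all $u>0$.*

*(iii) $\rho_w(yu)\le4y^2\{\rho_w(u)+b_wu\}$ for all $u>0$ and $y\ge1$.*

*(iv) Let $\mathcal T$ be the set of $t$ for which $H(t+\varepsilon)$ is nondegenerate. If $w=0$ almost everywhere on $\mathcal T$, then $\lambda_w=0$.*

**Proof.** *Step 1: a decomposition.* Let $I_1,I_2,\dots$ be the level sets of $H$ that have positive length. Denote their endpoints, possibly infinite, by $a_k^-<a_k^+$. Let $K$ be the complement of their union.

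If the level set containing $x$ has endpoints $a^-\le a^+$, then
$$\operatorname{sgn}\{H(y)-H(x)\}=I[y>a^-]+I[y>a^+]-1\qquad\text{for }y\ne a^\pm.$$
Apply this with $x=t+\varepsilon_2$, and subtract $S(t,t)=0$. We obtain
$$S(t+u,t)=2P(t+\varepsilon_2\in K,\ 0<\varepsilon_2-\varepsilon_1<u)+\sum_{k\ge1}\pi_k(t)\{\gamma_k(t+u)-\gamma_k(t)\},\tag{A.2}$$
where
$$\pi_k(t)=F(a_k^+-t)-F(a_k^--t),\qquad\gamma_k(t)=-F(a_k^+-t)-F(a_k^--t).$$
The bound $0\le S(t+u,t)\le2\omega(u)$ follows.

First let $w$ be the indicator of a bounded open interval $J$. We write $\rho_J$ and $\lambda_J$ in this case. Put $J_u=\{t:[t,t+u]\subset J\}$. Integrate the terms of (A.2) over $J_u$, divide by $u$, and call the results $\nu_0(u),\nu_1(u),\dots$. The interval $J-u/2$ contains $J_u$ and exceeds it in length by at most $u$. Hence
$$0\le\rho_J(u)/u-\sum_{k\ge0}\nu_k(u)\le\min\{1,2\omega(u)\}.\tag{A.3}$$

*Step 2: the term $k=0$.* Let $\Omega(x)$ be the Lebesgue measure of $K\cap(J+x)$. This function is Lipschitz with constant one. Define
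$$\nu^*(u)=u^{-1}E\big\{\sqrt{\Omega(\varepsilon_1)\Omega(\varepsilon_2)}\;I[|\varepsilon_1-\varepsilon_2|<u]\big\}.$$
In $\nu_0(u)$, first replace $J_u$ by $J$, and then replace $\Omega(\varepsilon_2)$ by the geometric mean. Each change costs at most $2\omega(u)$. By symmetry, $|\nu_0(u)-\nu^*(u)|\le4\omega(u)$. Similarly,
$$\nu^*(u)\ge u^{-1}E\big[\Omega(\varepsilon)\{F(\varepsilon+u)-F(\varepsilon-u)\}\big]-2\omega(u).$$

The symmetric derivative $f$ of $F$ exists in $(0,\infty]$ at $F$-almost every point. It is a density of the absolutely continuous part of $F$, and it is infinite almost everywhere for the singular part (Rudin, 1987, Theorems 7.14 and 7.15). Put $\nu_0=2E\{\Omega(\varepsilon)f(\varepsilon)\}$. By Fatou's lemma, $\liminf_{u\downarrow0}\nu^*(u)\ge\nu_0$.

If $\nu_0<\infty$, the singular part gives no mass to $\{\Omega>0\}$. The Cauchy–Schwarz inequality then yields
$$\nu^*(u)=\frac1u\int_{-u}^u\!\int(\sqrt\Omega f)(x)\,(\sqrt\Omega f)(x+y)\,dx\,dy\le2\int\Omega f^2=\nu_0.$$
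In all cases, therefore, $\nu_0(u)\to\nu_0$ and $\nu_0(u)\le\nu_0+4$.

*Step 3: the terms $k\ge1$.* Drop the subscript from $a_k^\pm,\pi_k,\gamma_k$. Define the measure $\mu(dx)=\pi(x)\,d\gamma(x)$, and put $\nu_k=\mu(J)$. Fubini's theorem and the continuity of $\pi$ give $\nu_k(u)\to\nu_k$. We claim that $\nu_k(u)\le6\nu_k$ for every $u>0$.

Let $l=a^+-a^-$ and $F_\pm(t)=F(a^\pm-t)$. Suppose first that $u\le l$. For $x\in[t,t+u]$,
$$\pi(x)\ge F_-(t)-F_-(x),\qquad\pi(x)\ge F_+(x)-F_+(t+u).$$
Integrate the first inequality against $-dF_-$ and the second against $-dF_+$. Adding the results gives
$$\{\gamma(t+u)-\gamma(t)\}^2\le4\mu[t,t+u]\qquad(u\le l).\tag{A.4}$$
Also, $\pi(t)\le\pi(x)+\gamma(x)-\gamma(t)$ for $x\ge t$. Integrating against $d\gamma(x)$ and using (A.4), we get
$$\pi(t)\{\gamma(t+u)-\gamma(t)\}\le3\mu[t,t+u].$$

Now suppose $u>l$. Since $\pi(t)=F_+(t)-F_+(t+l)$, (A.4) gives $\pi(t)^2\le4\mu[t,t+l]$. Split $[t,t+u]$ into $\lceil u/l\rceil\le2u/l$ equal pieces and apply (A.4) to each. This gives $\{\gamma(t+u)-\gamma(t)\}^2\le8(u/l)\mu[t,t+u]$. Hence
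$$\pi(t)\{\gamma(t+u)-\gamma(t)\}\le3\{(u/l)\mu[t,t+l]+\mu[t,t+u]\}.$$
For $y\le u$ we have $\int_{J_u}\mu[t,t+y]\,dt\le y\mu(J)$. The claim follows in both cases.

Let $\lambda_J=\sum_{k\ge0}\nu_k$. In (A.3), use Fatou's lemma if $\lambda_J=\infty$ and dominated convergence otherwise. We obtain $\rho_J(u)/u\to\lambda_J$ and $\rho_J(u)/u\le6\lambda_J+5$.

*Step 4: general weights.* Take the lower semicontinuous version $w(t)=\min\{w(t-),w(t+)\}$. For $y>0$, the set $\{w>y\}$ is a union of $m_y$ disjoint bounded open intervals. The coarea formula gives $\int_0^\infty m_y\,dy\le b_w/2$. Summing over those intervals,
$$\rho_w(u)=\int_0^\infty\sum_J\rho_J(u)\,dy.$$
Fatou's lemma or dominated convergence now proves (i), with $\lambda_w=\int_0^\infty\sum_J\lambda_J\,dy$. Integrating the bound $6\lambda_J+5$ proves (ii).

For (iv), note that $t\mapsto P\{H(t+\varepsilon)\le y\}$ is continuous for each $y$, so $\mathcal T$ is open. Each interval $J$ above meets $\mathcal T$ in an open null set, and is therefore disjoint from it. On $J$, these continuous functions take only the values $0$ and $1$, so they are constant. Thus $S=0$ on $J\times J$, and $\lambda_J=0$.

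*Step 5: proof of (iii).* We break ties by randomization. Whenever $t+\varepsilon$ falls in $I_k$, replace it by an independent draw from a fixed continuous law on $I_k$. The resulting variable has a continuous law and is stochastically nondecreasing in $t$. The expected sign of the difference of two independent such variables is $S(t_1,t_2)$.

Let $t_1\ge t_2\ge t_3$, and let $q_1\ge q_2\ge q_3$ be the corresponding strictly increasing quantile functions. For $i<j$, $S(t_i,t_j)$ is twice the area of
$$E_{ij}=\{(x,y):0<x<y<1,\ q_i(x)>q_j(y)\}.$$
If $(x,y)\in E_{13}$ and $m=(x+y)/2$, then $(x,m)\in E_{12}$ or $(m,y)\in E_{23}$. Both changes of variables have Jacobian $1/2$. Therefore
$$S(t_1,t_3)\le2\{S(t_1,t_2)+S(t_2,t_3)\}.$$
Take $(t_1,t_2,t_3)=(t+u,t,t-u)$, integrate against $w$, and use (A.1). This gives $\rho_w(2u)\le4\rho_w(u)+2b_wu$. So the nondecreasing function $\rho_w(u)+b_wu$ grows by at most a factor of four when $u$ is doubled, and (iii) follows. ∎

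**Lemma 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) $Q$ is Lipschitz, and $|Q(\theta_0)-Q(\theta_0+z)-\Lambda(z)|\le|z|^2\bar\omega(|z|)$, where*
$$\bar\omega(\delta)=\tfrac14E\{b_{12}|R_{12}|^2\omega(\delta|R_{12}|)\}.$$

*(ii) If $a_n\downarrow0$ and $v_n\to v$, then $\liminf a_n^{-2}\Lambda(a_nv_n)\ge\Gamma(v)/2$. If all $v_n\in\mathcal L$, then $a_n^{-2}\Lambda(a_nv_n)\to\Gamma(v)/2$.*

*(iii) Assumption 3 holds if and only if $\Gamma(v)>0$ for all $v\ne0$. It implies $\sup_{|z|\ge\delta}Q(\theta_0+z)<Q(\theta_0)$ for every $\delta>0$.*

*(iv) Assumption 3 implies that $V$ is positive definite.*

**Proof.** By symmetry, $2Q(\theta)=P(Y_1<Y_2)+E\{H_{12}I[X_{12}'\beta(\theta)>0]\}$. Conditioning on $(R_1,R_2)$ gives, for any $F$,
$$Q(\theta_0)-Q(\theta_0+z)=\tfrac12E\int_0^{-R_{12}'z}m(u)\,du,\tag{A.5}$$
where
$$m(u)=\int S(t+u/2,t-u/2)\,g(t+u/2|R_1)\,g(t-u/2|R_2)\,dt.$$
Since $|m|\le b(R_1)$, $Q$ is Lipschitz. By (A.1) and Lemma 1, $|m(u)-\rho(u)|\le b_{12}|u|\omega(|u|)$. As $\rho$ is odd, (i) follows. Dominated convergence shows that $\bar\omega(0+)=0$.

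The first part of (ii) follows from Lemma 1(i) and Fatou's lemma. For the second, let $\Pi$ be the orthogonal projection on $\mathcal L$. By Lemma 1(ii), the integrand is dominated by $C(\lambda+b_{12})|\Pi R_{12}|^2$, which is integrable.

The equivalence in (iii) follows from (i), (ii) and compactness of the unit sphere. Since $um(u)\ge0$, expression (A.5) is nondecreasing along every ray from the origin. This gives the separation.

For (iv), observe that
$$v'Vv=\tfrac12\int E\{s(H(t+\varepsilon),t)^2\}\;g(t)\;E\{(R_{12}'v)^2w_{12}(t)\}\,dt.$$
The first factor is positive on $\mathcal T$. Indeed, put $Y_t=H(t+\varepsilon)$ and choose $y$ with $0<P(Y_t\le y)<1$. Then $E\{s(Y_t,t)\mid Y_t>y\}=P(Y_t\le y)>0$.

Suppose $v'Vv=0$. The last factor vanishes where $g(t)=0$, so it vanishes almost everywhere on $\mathcal T$. Hence, almost surely on $\{R_{12}'v\ne0\}$, we have $w_{12}=0$ almost everywhere on $\mathcal T$. Lemma 1(iv) gives $\Gamma(v)=0$, and so $v=0$. ∎

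**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and put $f_{n,v}=\sqrt n\,\tau_{v/\sqrt n}-v'\psi$. Then:*

*(i) $Ef_{n,v}^2\le C|v|^2$, and $Ef_{n,v}^2\to0$ for each $v$.*

*(ii) $\sup_v\{|\mathbb G_nf_{n,v}|+n|\mathbb U_n(v/\sqrt n)|\}/(1+|v|^2)=o_p(1)$.*

*Both statements remain true if $F$ varies with $n$ within a family that has a common modulus of continuity.*

**Proof.** By (11) and (A.1), $v\mapsto f_{n,v}(y,x)$ is Lipschitz with constant $E\{|r-R|b(R)\}\le C(1+|r|)$. This bound is square integrable.

We have $|s(y,t)-s(y,t')|\le2\omega(|t-t'|)$. Each $g(\cdot|r)$ has at most countably many discontinuities. By Fubini's theorem, for almost every $t$ the function $g(\cdot|R)$ is almost surely continuous at $t$. Dominated convergence, first in (11) and then over $(y,x)$, proves (i).

By Fact 2, $\sup_{|v|\le a}|\mathbb G_nf_{n,v}|=o_p(1)$ for each $a$. Summing the expectation bound in Fact 2 over dyadic shells gives
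$$E\sup_{|v|>a}|\mathbb G_nf_{n,v}|/|v|^2\le C/a.$$
This handles the first term in (ii).

The sets $\{H_{12}X_{12}'\beta>0\}$ are positivity sets of a finite-dimensional space of functions, so they form a VC class. For $|z|\le\delta$, the kernel differences in (10) have envelope $I[|T_{12}|\le\delta|R_{12}|]$. Fact 1 gives, for every $F$,
$$E\sup_{|z|\le\delta}n|\mathbb U_n(z)|\le C\,P(|T_{12}|\le\delta|R_{12}|)^{1/2}.\tag{A.6}$$
The right side is bounded and tends to zero with $\delta$. Treating $|v|\le a$ and $|v|>a$ separately completes (ii).

If $F$ varies with $n$, represent the errors as quantile transforms of fixed uniform variables. The bounds above depend on $F$ only through $\omega$. ∎

**Lemma 4.** *Suppose Assumptions 1–3 hold, and let $L_n$ be given by (13). Then $\nabla L_n(0)=0$ and $\nabla^2L_n(0)=B_n$. Moreover:*

*(i) $L_n$ is strictly convex. There are $c,\delta>0$ such that, for large $n$, $L_n(v)\ge c|v|^2$ whenever $|v|\le\delta\sqrt n$. In particular, $B_n\ge2cI_d$.*

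*(ii) For every $M$, $\sup_{|B_nv|\le M}\|\nabla^2L_n(v)-B_n\|\to0$.*

*(iii) $B_n^{-1}\to G$.*

**Proof.** Work on $\{R_{12}\neq0\}$, and write $\sigma=\sigma_{12}$. Note that $c|R_{12}|\le\sigma\le C|R_{12}|$. Define
$$\varrho_n(y)=\frac{\sqrt n}\sigma\,\rho\Big(\frac{\sigma y}{\sqrt n}\Big),\qquad\ell_n(x)=E_N\varrho_n(x+N).$$
The function $\ell_n$ is smooth, odd and nondecreasing, and $\ell_n'(0)=\lambda_n$. We have
$$L_n(v)=\tfrac12E\Big\{\sigma^2\int_0^{R_{12}'v/\sigma}\ell_n(x)\,dx\Big\},\qquad\nabla^2L_n(v)=\tfrac12E\{R_{12}R_{12}'\,\ell_n'(R_{12}'v/\sigma)\}.\tag{A.7}$$
Differentiation under the expectation is justified by $|\rho|\le b(R_1)$. This proves the two initial identities.

*Proof of (i).* If $\lambda>0$, then $\rho$ is nonconstant, so $\ell_n'>0$ everywhere. Strict convexity follows from Lemma 2(iii).

For $x>0$,
$$\ell_n(x)=\int_0^\infty\varrho_n(y)\{\phi(y-x)-\phi(y+x)\}\,dy\ge\varrho_n(1+x)\{\Phi(1+2x)-\Phi(1)\}\ge cx\,\frac{\varrho_n(1+x)}{1+x}.$$
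The last ratio equals $\rho(u)/u$ at $u=\sigma(1+x)/\sqrt n$. If $x\le|R_{12}'v|/\sigma$ and $|v|\le\delta\sqrt n$, then $u\le2\delta|R_{12}|$ for large $n$. Hence
$$L_n(v)\ge cE\{(R_{12}'v)^2\underline\lambda_\delta\},\qquad\underline\lambda_\delta=1\wedge\inf_{0<u\le2\delta|R_{12}|}\rho(u)/u.$$
As $\delta\downarrow0$, the matrix $E(\underline\lambda_\delta R_{12}R_{12}')$ tends to $E\{(1\wedge\lambda)R_{12}R_{12}'\}$. This limit is positive definite by Lemma 2(iii), which proves (i).

*Proof of (iii).* By Lemma 1(i) and (ii),
$$\lambda_n\to\lambda,\qquad\lambda_n\le6(\lambda+b_{12}).\tag{A.8}$$
So $x'B_nx\to\Gamma(x)$ for every $x\in\mathcal L$.

Let $a_n$ be any bounded sequence, and put $v_n=B_n^{-1}a_n$. By (i), we may pass to a subsequence along which $a_n\to a$ and $v_n\to v$. Fatou's lemma gives $\Gamma(v)\le\lim v_n'B_nv_n=v'a$, so $v\in\mathcal L$. Consequently,
$$0\le(v_n-v)'B_n(v_n-v)=v_n'a_n-2v'a_n+v'B_nv\to\Gamma(v)-v'a\le0.\tag{A.9}$$
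The limit is therefore zero.

For $x\in\mathcal L$, write $x'a_n=x'B_nv+x'B_n(v_n-v)$. The second term tends to zero by (A.9) and the Cauchy–Schwarz inequality. Thus $x'a=\Gamma(x,v)$, where $\Gamma(\cdot,\cdot)$ is the bilinear form of $\Gamma$ on $\mathcal L$. This means $v=Ga$, and (iii) follows.

*Proof of (ii).* It suffices to show that $\nabla^2L_n(v_n)-B_n\to0$ along every subsequence of the kind just considered. Choose a constant $M'$ with $|R_{12}'v_n|/\sigma\le M'$ for all $n$, and set $\eta_n=\sup_{|x|\le M'}|\ell_n'''(x)|$.

Lemma 1(iii) gives $|\varrho_n(y)|\le4(1+y^2)\{\varrho_n(1)+b_{12}\}$. Monotonicity gives $\lambda_n\ge2\phi(1)\varrho_n(1)$. Differentiating the Gaussian kernel, we conclude that
$$\eta_n\le C(\lambda_n+b_{12}).\tag{A.10}$$
On $\{\lambda<\infty\}$, we have $\varrho_n(y)\to\lambda y$ and $|\varrho_n(y)|\le6(\lambda+b_{12})|y|$. The limit is linear, so $\eta_n\to0$ on this event.

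Since $\ell_n'$ is even, $|\ell_n'(x)-\lambda_n|\le\eta_nx^2/2$ for $|x|\le M'$. Insert this in (A.7) and use $|R_{12}|\le C\sigma$. We obtain
$$\|\nabla^2L_n(v_n)-B_n\|\le CE\{\eta_n(R_{12}'v)^2\}+CE\big[\eta_n\{R_{12}'(v_n-v)\}^2\big].$$
Because $v\in\mathcal L$, the first term tends to zero by (A.8), (A.10) and dominated convergence. The second is at most $C(v_n-v)'B_n(v_n-v)+C|v_n-v|^2$, which tends to zero by (A.9). ∎

## Appendix B. Sufficient conditions for Assumption 3

Under Assumptions 1 and 2, each of the following implies Assumption 3.

(a) $H$ is strictly increasing, and $E\operatorname{Cov}(R|T)$ is nonsingular.

(b) $H$ is not constant, $\operatorname{Cov}(R)$ is nonsingular, and each $g(\cdot|r)$ is bounded away from zero on compact sets.

By Lemma 2(iii), it is enough to show that $\Gamma(v)>0$ for $v\ne0$. Under (a), this follows from (21).

Under (b), we first show that $\lambda_J>0$ for some bounded interval $J$. If $\lambda_J=0$, then every $\nu_k$ in the proof of Lemma 1 is zero. So $\nu_k(u)=0$ for $k\ge1$. Since $f(\varepsilon)>0$ almost surely, we also have $\Omega(\varepsilon)=0$ almost surely, and hence $\nu_0(u)=0$. By continuity, $S=0$ on $J\times J$. This cannot hold for every $J$, because $S(t,-t)\to1$ as $t\to\infty$ when $H$ is not constant.

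For an interval with $\lambda_J>0$, we have $\lambda\ge\lambda_J\inf_Jw_{12}>0$ almost surely. Nonsingularity of $\operatorname{Cov}(R)$ then gives $\Gamma(v)>0$.
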